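# WHEN IS MODEL SELECTION FREE? EXACT MINIMAX RISK IN REGRESSION UNDER STRUCTURAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies Gaussian regression with known variance $\sigma^2$, where the true model belongs to a given family of admissible models of size $p_0$. For an oracle who is told the true model, the minimax quadratic risk of estimating the mean vector is $\sigma^2p_0$. We show that without this information the minimax risk can be *exactly* the same. This happens in finite samples, with exponentially many models and with no lower bound on the coefficients.

Suppose that predictors enter in groups of at least three and that the design is well conditioned on unions of two admissible models. For arbitrary constraints, we show that the relevant condition is that every set of $p_0-t$ predictors has at most $e^{ht}$ admissible completions. It is sufficient for a small constant $h$ and necessary for a larger one, both depending only on the conditioning. The same counts bound the excess risk from both sides. For the orthogonal design, the critical $h$ tends to $(1-\ln 2)/2$ as the groups grow, uniformly over all constraints. For ungrouped predictors we give a sufficient condition and show that the counting criterion is no longer sufficient.

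## 1 Introduction

Suppose that we observe
$$y=X\beta+\xi ,\tag{1}$$
where $X$ is an $n\times p$ design matrix, possibly with $p\gg n$, $\xi\sim N(0,\sigma^2I_n)$ and $\sigma^2$ is known. Structural constraints, such as a hierarchy among predictors or the grouping of dummy variables into factors, specify a family $\mathcal M$ of admissible models, each a set of $p_0$ predictors. The vector $\beta$ vanishes outside an unknown $M\in\mathcal M$. Its remaining entries are arbitrary, and may be small or zero. We are interested in the minimax risk
$$R=\inf_{\hat\mu}\ \max_{M\in\mathcal M}\ \sup_{\mathrm{supp}\,\beta\subset M}E\|\hat\mu-X\beta\|^2 .$$

If $M$ were known and of full rank, least squares would be minimax, with constant risk $\sigma^2p_0$. We therefore call
$$\Pi=R/\sigma^2-p_0\ \ge 0$$
the *price of model selection*, and say that selection is *free* if $\Pi=0$.

The existing theory mainly describes the order of $R$. With $N=|\mathcal M|$, penalized least squares attains the order $\sigma^2(p_0+\ln N)$ (Birgé & Massart, 2001). Abramovich & Grinshtein (2013) obtained this bound for a maximum *a posteriori* (MAP) selector under general constraints, and matched it up to a factor $\ln p_0$ for nearly-orthogonal designs. They concluded that the constraints matter only through the number of admissible models, and that selection costs essentially nothing when $\ln N=O(p_0)$. For group sparsity see also Lounici *et al.* (2011). Such statements allow the risk to be a large multiple of the oracle's.

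Finer bounds still leave a positive remainder. Exponential weights give $\Pi\le4\ln N$ (Leung & Barron, 2006). For ordered families of linear smoothers, the cost of adaptation is an additive constant (Bellec & Yang, 2020). For block-sparse normal means, blockwise James–Stein estimation pays at most $2\sigma^2$ per block (Donoho, Johnstone & Montanari, 2013). The oracle risk is attained asymptotically if all nonzero coefficients are large (Ndaoud, 2019). The multiple shrinkage estimators of George (1986) do satisfy an exact inequality, but relative to least squares in the *full* model.

We show that the remainder can be zero. There is then an estimator that does not know $M$ and yet has smaller risk, at every admissible $\beta$, than least squares in the true model. The reason is that two models are hard to distinguish only where the coefficients on which they differ are small, and this is where Stein shrinkage gains. The question is whether the gain covers the cost of the search at all $\beta$ simultaneously.

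The answer depends on local counts rather than on $N$. Let $m(I)$ be the number of admissible models containing a set of predictors $I$, and define
$$\Lambda=\max_{I:\,m(I)\ge1,\ |I|<p_0}\frac{\ln m(I)}{p_0-|I|},\qquad \Gamma(h)=\max_{I:\,m(I)\ge1}\{\ln m(I)-h(p_0-|I|)\}.\tag{2}$$
Note that $\Gamma(h)\geq0$, with equality if and only if $\Lambda\le h$.

When predictors enter in groups of at least three and the design satisfies condition (3) below, we prove that for every $\mathcal M$
$$c\,\Gamma(C)\le\Pi\le C\,\Gamma(c),$$
with positive constants depending only on the conditioning. For the orthogonal design and large groups, the transition between $\Pi=0$ and $\Pi>0$ occurs at $\Lambda=(1-\ln2)/2+o(1)$, whatever the constraints. To our knowledge, neither the exact equality $R=\sigma^2p_0$ for such unions of models nor a criterion for it has appeared in the literature.

Section 2 constructs the estimators. Section 3 states the bounds on the price, the sharp threshold and the limits of these results. Section 4 contains concluding remarks, and the proofs are in the Appendix.

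## 2 Estimation procedures under structural constraints

From now on we rescale so that $\sigma=1$. Let $V_I$ be the span of the columns in $I$ and $P_I$ the orthogonal projection on it. Let $\hat\beta_M\in\mathbb R^p$ be the least squares estimator in the model $M$. Unless stated otherwise, we assume that after multiplying $X$ by a constant, for some $\tau\in(0,1]$,
$$\tau\|b\|^2\le\|Xb\|^2\le\|b\|^2\quad\text{whenever }\mathrm{supp}\,b\subset M\cup M',\quad M,M'\in\mathcal M .\tag{3}$$
One may take for $\tau$ the ratio $\tau[2p_0]$ of the extreme $2p_0$-sparse eigenvalues. The condition allows $p\gg n$.

We say that the constraints are *$d$-grouped* if the predictors are partitioned into groups, each of size at least $d$, and every admissible model is a union of groups. Which unions of size $p_0$ are admissible is arbitrary. Factor predictors with more than $d$ levels are the standard example. The letter $J$ always denotes a group.

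### 2.1 Averaging shrinkage estimators

A uniform prior on $\mathcal M$ and a flat prior on each $V_M$ give the posterior weights
$$w_M(y)=\frac{\exp(\|P_My\|^2/2)}{\sum_{L\in\mathcal M}\exp(\|P_Ly\|^2/2)} .$$
In each model we add a correction $s_M(y)\in V_M$ to least squares, and set
$$\hat\mu=\sum_{M\in\mathcal M}w_M(y)\{P_My+s_M(y)\}.\tag{4}$$
If $M$ were known, the correction would reduce the risk by the expectation of
$$G_M=-2\,\mathrm{div}\,s_M-\|s_M\|^2$$
(Stein, 1981). Our starting point is that these gains survive averaging, although the weights depend on the data.

**Lemma 1.** *Let the maps $s_M:\mathbb R^n\to V_M$ be smooth and bounded, with bounded first derivatives. Then, with $\mu=X\beta$,*
$$E\|\hat\mu-\mu\|^2\le E\sum_Mw_M\{\|P_My-\mu\|^2-G_M\}.$$

The calculation is of the kind used by George (1986) and Leung & Barron (2006). For the present weights, the terms containing $\nabla w_M$ cancel exactly.

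For 3-grouped constraints we shrink the partial effect of each group:
$$s_M(y)=-\tau\sum_{J\subset M}\frac{|J|-2}{|J|+\|z_J\|^2}\,z_J,\qquad z_J=(P_M-P_{M\setminus J})y .\tag{5}$$
For ungrouped predictors we use George's multiple shrinkage, directed towards the intersections of $M$ with its competitors:
$$s_M=\nabla\ln\sum_{L\in\mathcal M\setminus\{M\}}f_L,\qquad f_L=\Big(\frac{24}{\tau}\cdot\frac{k_L}{k_L+\|z_L\|^2}\Big)^{k_L/4},\tag{6}$$
where $k_L=|M\setminus L|$ and $z_L=(P_M-P_{M\cap L})y$.

### 2.2 A MAP-type selector

To reach the sharp threshold for the orthogonal design $X'X=I_p$, we allow the procedure to select only a part of a model. Fix $0<\varepsilon\le1/10$. Among the unions of groups $I$ with $m(I)\ge1$, including the empty one, let $\hat I$ minimize
$$\|y-P_Iy\|^2+\frac4{1-\varepsilon}\ln\frac{2^{|I|/2}}{m(I)} .\tag{7}$$
For $\varepsilon=0$ this is the MAP rule in the formalism of Abramovich & Grinshtein (2013), with $g$-prior parameter $\gamma=1$ and with the prior probability of $I$ proportional to its number of completions. With $x=X'y$, put
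$$\tilde\beta_J=\Big(1-\frac{|J|-2}{|J|+\|x_J\|^2}\Big)x_J\ \text{ for }J\subset\hat I,\qquad \tilde\beta_J=0\ \text{ otherwise}.\tag{8}$$

## 3 Main results

### 3.1 Bounds for the price of model selection

Call $\beta$ admissible if it is supported in some $M\in\mathcal M$.

**Theorem 1 (upper bound).** *There exist $c(\tau),C(\tau)>0$ such that, for any 3-grouped constraints and any design satisfying (3), the estimator (4)–(5) obeys*
$$E\|\hat\mu-X\beta\|^2<p_0+C(\tau)\,\Gamma(c(\tau))$$
*for all admissible $\beta$.*

**Theorem 2 (minimax lower bound).** *For any constraints, grouped or not, and any design satisfying (3),*
$$\Pi\ge\frac\tau8\,\Gamma(11/\tau).$$

**Corollary 1 (exact minimaxity).** *Let the constraints be 3-grouped and let (3) hold. If $\Lambda\le c(\tau)$, then $R=p_0$, the estimator (4)–(5) is exactly minimax, and it has strictly smaller risk than least squares in the true model $M$ at every admissible $\beta$. If $\Lambda>11/\tau$, then $R>p_0$.*

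The number of models alone does not decide the matter. Take an orthogonal design, groups of size three and models of $s$ groups, where $s$ is large. Choosing among $s+1$ disjoint models is free, since $\Lambda=\ln(s+1)/(3s)$. Choosing $s$ groups out of $s+1$ is not free, since $\Lambda=\ln(s+1)/3$. The two problems have the same $p_0$ and $N$.

We note in passing that the term $I=\emptyset$ in Theorem 2, together with $R\ge p_0$, gives $R\geq\max\{p_0,\tau\ln N/11\}$. Thus the factor $\ln p_0$ in the lower bound of Abramovich & Grinshtein (2013), which came from the packing theorem of Gutin & Jones (2012), is not needed.

Groups can be dispensed with if the admissible models are well separated.

**Theorem 3 (ungrouped predictors).** *There exists $c'(\tau)>0$ with the following property. Suppose that (3) holds, $N\geq2$, and*
$$\sum_{L\in\mathcal M\setminus\{M\}}e^{-c'(\tau)|M\setminus L|}\le\frac12\quad\text{for all }M\in\mathcal M.$$
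*Then the estimator (4), (6) has risk less than $p_0$ at every admissible $\beta$, and $R=p_0$.*

In particular, under (3), selection among any $N$ models that differ pairwise in at least $\ln(2N)/c'(\tau)$ predictors is free.

### 3.2 The sharp threshold

Let
$$h_*=\frac{1-\ln2}2=0.1534\ldots$$
This is the large deviation exponent of the event $\chi^2_t>2t$, on which AIC prefers to add $t$ spurious predictors.

**Theorem 4 (sharp threshold).** *There is a universal constant $C$ such that the following holds. Let $X'X=I_p$ and $0<\varepsilon\le1/10$, and let the constraints be $d$-grouped with $d\ge C\varepsilon^{-4}$. Then*
$$\frac\varepsilon{12}\,\Gamma(h_*+\varepsilon)\le\Pi\le5\,\Gamma(h_*-\varepsilon).$$
*Moreover:*

1. *If $\Lambda\le h_*-\varepsilon$, then $R=p_0$, and the estimator $X\tilde\beta$ defined by (7)–(8) has risk less than $p_0$ at every admissible $\beta$.*
2. *If $\Lambda>h_*+\varepsilon$, then $R\ge p_0+\varepsilon d$.*

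For factor predictors this determines how many levels make selection free. Let $\mathcal F$ be any family of sets of $s$ factors, and define $\Lambda_{\mathcal F}$ by (2), counting factors instead of columns. Let each factor be coded by $d$ columns. Replacing $I$ by the intersection of all its completions leaves $m(I)$ unchanged, so $\Lambda=\Lambda_{\mathcal F}/d$.

**Corollary 2 (factor predictors).** *Let the design be orthogonal. For every $\eta\in(0,1)$ there is $\Lambda_0(\eta)$ such that, for all families with $\Lambda_{\mathcal F}\ge\Lambda_0(\eta)$, selection is free if*
$$d\ge(1+\eta)\frac{2}{1-\ln2}\Lambda_{\mathcal F},$$
*and is not free if*
$$d\le(1-\eta)\frac{2}{1-\ln2}\Lambda_{\mathcal F}.$$

Indeed, take $\varepsilon$ small in terms of $\eta$. Theorem 4 covers $d\ge C\varepsilon^{-4}$. For smaller $d$ and large $\Lambda_0$ we have $\Lambda>11$, and Theorem 2 applies.

*Example 1: complete selection of $s$ out of $K$ factors.* A set of $s-t$ factors has $\binom{K-s+t}t\le(K-s+1)^t$ completions, with equality for $t=1$. Hence $\Lambda_{\mathcal F}=\ln(K-s+1)$. For large $K-s$, the critical $d$ is approximately $6.52\ln(K-s+1)$.

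*Example 2: hierarchical selection.* Let the admissible models be the rooted subtrees with $s\geq2$ nodes of a complete $b$-ary tree of depth at least $s$. Their intersections are rooted subtrees, and a rooted subtree with $i$ nodes can be extended by one node in $(b-1)i+1$ ways. Hence $\Lambda_{\mathcal F}=\ln\{(b-1)(s-1)+1\}$. For fixed $b\geq2$ the critical $d$ grows like $6.52\ln s$, although $\ln N=O(s)$.

### 3.3 The role of the assumptions

**Proposition 1.**

1. *For any design, $R>p_0$ if there are two admissible models with $\dim V_M=\dim V_{M'}=p_0$ and $\dim(V_M\cap V_{M'})\in\{p_0-1,p_0-2\}$.*
2. *For any $\mathcal M$ with $N\ge2$ and any $n\ge p$, there is a design of rank $p$ for which $R>p_0$.*
3. *For every $h>0$ there are ungrouped constraints with $\Lambda\le h$ for which $R>p_0$ under the orthogonal design.*

By part 1, complete variable selection among single predictors is never free when $p_0<p$ and (3) holds. By part 2, the constants $c(\tau)$ and $c'(\tau)$ must depend on the design. It also shows that multicollinearity, which is often helpful for estimating $X\beta$, can make the minimax risk strictly larger than under orthogonality. By part 3, the grouping assumption cannot be deleted from Theorem 1.

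## 4 Concluding remarks

On the scale of rates, structural constraints act through the number of admissible models. For 3-grouped predictors and well-conditioned designs, the amount actually paid for not knowing the model is governed by the numbers of completions of submodels. It is zero when these numbers grow at a small enough exponential rate. The comparison is in the minimax sense: an oracle could also shrink, but this would not reduce its maximal risk.

Several questions remain. We have no necessary and sufficient condition when groups of size one or two are present. The constants in Theorems 1 and 3 are far from optimal, and the sharp threshold for correlated designs is unknown. Both $\sigma^2$ and the common size $p_0$ of the admissible models are assumed known. Finally, (4) and (7) involve all admissible models, and we make no claim about their efficient computation.

## 5 Appendix

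We write $C$ for universal constants that may change from line to line. Two standard consequences of Jensen's inequality are used repeatedly. If $\hat M$ is a random element of a finite set and has entropy $H$, then
$$EY_{\hat M}\le H\quad\text{whenever }Ee^{Y_M}\le1\text{ for all }M,\tag{9}$$
$$H\le Ea_{\hat M}+\ln\sum_Me^{-a_M}\quad\text{for any constants }a_M .\tag{10}$$
For the use of (9) to control selection bias, see Russo & Zou (2016).

### 5.1 Proof of Lemma 1

Put $\bar\mu=\sum w_MP_My$ and $s=\sum w_Ms_M$. We have $\nabla w_M=w_M(P_My-\bar\mu)$. Also $\langle s_M,P_My\rangle=\langle s_M,y\rangle$, because $s_M\in V_M$. Hence
$$\mathrm{div}\,s=\sum w_M\,\mathrm{div}\,s_M+\langle s,y-\bar\mu\rangle .$$
Stein's identity $E\langle s,y-\mu\rangle=E\,\mathrm{div}\,s$ therefore gives
$$E\langle s,\bar\mu-\mu\rangle=E\sum w_M\,\mathrm{div}\,s_M.$$
Expand $\|\bar\mu-\mu+s\|^2$, and apply Jensen's inequality to $\|\bar\mu-\mu\|^2$ and to $\|s\|^2$. $\Box$

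### 5.2 A common step for Theorems 1 and 3

Fix $\beta$ supported in $S\in\mathcal M$, and let $\mu=X\beta$. Given $y$, draw $\hat M$ with probabilities $w_M(y)$. Let $H$ be the entropy of its unconditional distribution. Define
$$t_M=|M\setminus S|,\qquad b_M=\|\mu-P_M\mu\|^2,$$
$$Q_M=\xi'(P_M-P_S)\xi,\qquad Z_M=\langle\xi,\mu-P_M\mu\rangle,$$
and put $t=Et_{\hat M}$, $b=Eb_{\hat M}$ and $e=\hat\beta_{\hat M}-\hat\beta_S$. By (3),
$$\tau\|\beta_{S\setminus M}\|^2\le b_M.\tag{11}$$

The matrix $P_M-P_S$ has trace zero, rank at most $2t_M$ and norm at most one. Hence $E\exp(\|(P_M-P_S)\xi\|^2/4)\le2^{t_M}$, and (9) gives $E\|(P_{\hat M}-P_S)\xi\|^2\le4H+3t$. Using (3) again,
$$\tau E\|e\|^2\le E\|(P_{\hat M}-P_S)y\|^2\le2b+8H+6t.\tag{12}$$

Set $c_1=\tau^3/1728$, $\lambda=c_1/64$ and $\delta=\lambda c_1/288$.

**Lemma 2.** *Suppose that for some numbers $\Phi>0$ and $\Gamma_0\ge0$,*
$$EG_{\hat M}\ge c_1(t+\Phi)-b-H,\tag{13}$$
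$$H\le\Gamma_0+\delta(t+b+\Phi).\tag{14}$$
*Then $E\|\hat\mu-\mu\|^2<p_0+24\Gamma_0/\lambda$.*

*Proof.* Since $-\frac12\ln(1-2u)-u\le2u^2$ for $|u|\le1/4$, we have $Ee^{\lambda Q_M}\le e^{4\lambda^2t_M}$. Also $Ee^{-Z_M/4}=e^{b_M/32}$. By (9),
$$EQ_{\hat M}\le4\lambda t+H/\lambda,\qquad -EZ_{\hat M}\le b/8+4H .$$
Next,
$$2\ln w_M\le2\ln(w_M/w_S)=Q_M-b_M-2Z_M,$$
and $E\ln(1/w_{\hat M})\le H$ because conditioning reduces entropy. It follows that $\frac34b\le EQ_{\hat M}+10H$, and so
$$b\le6\lambda t+5H/\lambda .$$
As $\delta\le\lambda/10$, substituting this in (14) gives $H\le2\Gamma_0+6\delta(t+\Phi)$.

Finally, $\|P_My-\mu\|^2=\|P_S\xi\|^2+b_M+Q_M$. Lemma 1 and (13) yield
$$\begin{aligned}E\|\hat\mu-\mu\|^2-p_0&\le2b+EQ_{\hat M}+H-c_1(t+\Phi)\\&\le16\lambda t+12H/\lambda-c_1(t+\Phi)\\&\le24\Gamma_0/\lambda+(16\lambda+72\delta/\lambda-c_1)(t+\Phi).\end{aligned}$$
The coefficient of $t+\Phi$ in the last line is $-c_1/2$. $\Box$

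### 5.3 Proof of Theorem 1

For $v\in\mathbb R^p$ let $F_J(v)=|J|^2/(|J|+\|v_J\|^2)$, and take $\Phi=\sum_{J\subset S}F_J(\beta)$. We verify (13) and (14).

*The gain.* For $v$ supported in $M$ and $J\subset M$,
$$\|(P_M-P_{M\setminus J})Xv\|=\mathrm{dist}(Xv,V_{M\setminus J})\le\|v_J\| .$$
Summing the squares and using (3) gives $\sum_{J\subset M}(P_M-P_{M\setminus J})\preceq\tau^{-1}P_M$. By duality, $\|\sum u_J\|^2\le\tau^{-1}\sum\|u_J\|^2$ for any vectors $u_J$ in the ranges of these projections.

The divergence of $z_J/(|J|+\|z_J\|^2)$ is at least $(|J|-2)/(|J|+\|z_J\|^2)$. Since $|J|\ge3$ and $\|z_J\|\le\|(\hat\beta_M)_J\|$, we obtain
$$G_M\ge\tau\sum_{J\subset M}\frac{(|J|-2)^2}{|J|+\|z_J\|^2}\ge\frac\tau9\sum_{J\subset M}F_J(\hat\beta_M).\tag{15}$$

Let $a=\tau/48$. Apply the inequality $|J|^2/u\ge2\alpha|J|-\alpha^2u$ with
$$u=|J|+\|v_J+e_J\|^2\le2(|J|+\|v_J\|^2)+2\|e_J\|^2,\qquad \alpha=\frac{a|J|}{|J|+\|v_J\|^2}\le a .$$
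This gives $F_J(v+e)\ge aF_J(v)-2a^2\|e_J\|^2$. We use it with $v=\hat\beta_S$.

Always $F_J(\hat\beta_S)\le|J|$, with equality for $J$ outside $S$. Since $|S\setminus M|=|M\setminus S|$,
$$\sum_{J\subset M}F_J(\hat\beta_S)\ge\max\Big\{t_M,\ \sum_{J\subset S}F_J(\hat\beta_S)\Big\}.$$
Moreover, $E\|(\hat\beta_S)_J\|^2\le\|\beta_J\|^2+|J|/\tau$, so Jensen's inequality gives $EF_J(\hat\beta_S)\ge\tau F_J(\beta)/2$. Combining these facts with (12),
$$\begin{aligned}E\sum_{J\subset\hat M}F_J(\hat\beta_{\hat M})&\ge a\Big(\frac t2+\frac{\tau\Phi}4\Big)-\frac{2a^2}\tau(2b+8H+6t)\\&\ge\frac{a\tau}4(t+\Phi)-b-H .\end{aligned}$$
Together with (15), this proves (13).

*The entropy.* Put $\nu=\delta\tau$, $\kappa=4/(\delta\nu^2)$ and $h=\delta/(2\kappa+2)$. Call a group $J\subset S$ weak if $\|\beta_J\|^2\le\kappa|J|$, and strong otherwise. The weak groups contain at most $(\kappa+1)\Phi$ predictors in total.

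Let $I$ be the union of the strong groups contained in $\hat M$. Given $I$, the model $\hat M$ takes at most $m(I)$ values. Writing $H(I)$ for the entropy of $I$, we get
$$H\le H(I)+E\ln m(I)\le H(I)+\Gamma(h)+h\{t+(\kappa+1)\Phi\}.$$
Apply (10) to $I$, taking for the constants $\nu$ times the squared norm of $\beta$ on the omitted strong groups. By (11),
$$H(I)\le\delta b+\sum_{J\text{ strong}}e^{-\nu\|\beta_J\|^2}.$$
For a strong group, $F_J(\beta)\ge\|\beta_J\|^{-2}$, and therefore
$$e^{-\nu\|\beta_J\|^2}\le\frac{2}{\nu^2\|\beta_J\|^4}\le\frac\delta2F_J(\beta).$$
Hence (14) holds with $\Gamma_0=\Gamma(h)$. Lemma 2 proves the theorem with $c(\tau)=h$ and $C(\tau)=24/\lambda$. $\Box$

### 5.4 Proof of Theorem 3

Take $c'(\tau)=h=\delta/3$, and put $\kappa=24/\tau$ and $D=(\ln2)/h\ge8$. By assumption, $|M\setminus L|\ge D$ for distinct admissible models. In this proof $\mathrm e$ denotes Euler's number. Let $S'$ minimize $t_M+b_M$ over $M\neq S$, and take
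$$\Phi=D\exp\{-(t_{S'}+b_{S'})/D\}.$$

*The entropy.* Since $h+1/D\le\delta$, (10) gives
$$H\le\delta(t+b)+\sum_{M\ne S}\exp\{-\delta(t_M+b_M)\}\le\delta(t+b)+\Phi/D .$$
This implies (14) with $\Gamma_0=0$.

*The gain.* Fix $M$. In the notation of (6), let
$$u_L=\frac{k_L}{k_L+\|z_L\|^2},\qquad v_L=\frac{f_L}{\sum_{L'} f_{L'}},\qquad T=\sum v_Lk_L\ge D.$$
The vector $z_L$ ranges over a space of dimension $k_L\ge8$. Direct differentiation gives
$$-\frac{\Delta f_L}{f_L}\ge\frac{(k_L/2)(k_L/2-2)}{k_L+\|z_L\|^2}\ge\frac{k_Lu_L}8 .$$
Consequently,
$$G_M=-2\frac{\sum\Delta f_L}{\sum f_L}+\|s_M\|^2\ge\frac14\sum v_Lk_Lu_L\ge0.$$

By (10) and the assumption, the entropy of $(v_L)$ is at most $hT\le T/4$. Also, $\ln\sum f_L$ equals $\sum v_L\ln f_L$ plus this entropy. Thus for any $L_0\ne M$, by concavity of the logarithm,
$$k_{L_0}\ln(\kappa u_{L_0})\le\sum v_Lk_L\ln(\mathrm e\kappa u_L)\le T\ln(4\mathrm e\kappa G_M/T).$$
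The left side is at least $k_{L_0}/2-\|z_{L_0}\|^2/\kappa$, because $\ln u\ge1-1/u$. Using first $\ln(\mathrm eu)\le u$ and then $T\geq D$, we obtain two bounds:
$$4\kappa G_M\ge\frac{k_{L_0}}2-\frac{\|z_{L_0}\|^2}\kappa,\qquad4\mathrm e\kappa G_M\ge D\exp\Big(-\frac{\|z_{L_0}\|^2}{\kappa D}\Big).\tag{16}$$

When $\hat M\ne S$, use the first bound with $M=\hat M$ and $L_0=S$. In this case $\|z_{L_0}\|\le\|(\hat\beta_{\hat M})_{\hat M\setminus S}\|\le\|e\|$. When $\hat M=S$, use $G_S\ge0$. By (12),
$$4\kappa EG_{\hat M}\ge t/4-b-H.\tag{17}$$

Next, let $Y\le D$ be the right side of the second bound in (16) for $M=S$ and $L_0=S'$. By (11), $E\|z_{L_0}\|^2\le t_{S'}+b_{S'}/\tau$, so $EY\ge\Phi$ by Jensen's inequality. Since $t_{\hat M}\ge D$ when $\hat M\ne S$, we always have $4\mathrm e\kappa G_{\hat M}\ge Y-t_{\hat M}$. Hence
$$4\mathrm e\kappa EG_{\hat M}\ge\Phi-t .$$
Adding eight times (17) gives $43\kappa EG_{\hat M}\ge t+\Phi-8(b+H)$. This implies (13), and Lemma 2 completes the proof. $\Box$

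### 5.5 Proof of Theorem 2

We begin with a reduction used for several lower bounds. Let $U$ be a subspace. Consider a prior for the mean on the union of the spaces $V_M\cap U^\perp$ with $V_M\supset U$, and let $r$ be its Bayes risk. Add an independent $N(0,vP_U)$ component to the mean. The posterior factorizes, and letting $v\to\infty$ gives
$$R\ge\dim U+r.\tag{18}$$

Fix $I$ with $m(I)\ge1$, and put $t=p_0-|I|$ and $\tilde X=X-P_IX$. The matrix $\tilde X$ satisfies (3) on the sets $(M\cup M')\setminus I$ with $M,M'\supset I$. Let $A=M\setminus I$, where $M$ is uniform among the completions of $I$. Define
$$q_i=P(i\in A\mid A\cap\{1,\dots,i-1\}),$$
and set $\beta_i=\sqrt{\ln(1/q_i)}$ for $i\in A$ and $\beta_i=0$ otherwise. The prior is the law of $\tilde X\beta$.

Let $W=E\|\beta\|^2=\sum_i Eq_i\ln(1/q_i)$. The chain rule for entropy and the inequality $-(1-q)\ln(1-q)\le q$ give
$$\ln m(I)\le W+t .$$
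The mutual information between $A$ and $y$ is at most $E\|\tilde X\beta\|^2/2\le W/2$.

Given an estimator $\check\mu$, let $\tilde X\check\beta$ be a point nearest to it among those with $\check\beta$ supported in a possible value $\check A$ of $A$. Then
$$\|\check\mu-\tilde X\beta\|^2\ge\tfrac14\|\tilde X(\check\beta-\beta)\|^2\ge\tfrac\tau4\big(\|\beta\|^2-\|\beta_{\check A}\|^2\big).$$
The conditional expectation of $\exp(\beta_i^2)$ given $A\cap\{1,\dots,i-1\}$ is at most 2. Hence $E\exp\|\beta_B\|^2\le2^t$ for every fixed set $B$ of size $t$. The Donsker–Varadhan inequality then gives $E\|\beta_{\check A}\|^2\le W/2+t\ln2$. Therefore
$$r\ge\frac\tau4\Big(\frac W2-t\ln2\Big)\ge\frac\tau8\big(\ln m(I)-3t\big).$$
By (18) with $U=V_I$,
$$\Pi\ge r-t\ge\frac\tau8\Big(\ln m(I)-\frac{11}\tau t\Big).\tag{19}$$
It remains to maximize over $I$. $\Box$

### 5.6 Proof of Theorem 4: upper bound

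We work with $x=X'y\sim N(\beta,I_p)$, where $\beta$ is supported in $S\in\mathcal M$. Write $\Gamma=\Gamma(h_*-\varepsilon)$. The set $\hat I$ maximizes
$$\Psi(I)=\frac{1-\varepsilon}4\|x_I\|^2-\frac{|I|}2\ln2+\ln m(I).$$
Let $B=\hat I\cap S$, $D=S\setminus\hat I$ and $T=\hat I\setminus S$ be the retained, missed and spurious parts.

*Step 1: the spurious part.* For a fixed union of groups $B_0\subset S$, put
$$W(B_0)=2^{-|S\setminus B_0|/d}\sum_{T_0}\frac{m(B_0\cup T_0)}{m(B_0)}\,2^{-|T_0|/2}e^{\|x_{T_0}\|^2/4},$$
where $T_0$ runs over the unions of groups outside $S$. We have $Ee^{\|x_{T_0}\|^2/4}=2^{|T_0|/2}$. Each completion of $B_0$ has at most $|S\setminus B_0|/d$ groups outside $S$. Hence $EW(B_0)\le1$.

Let $\zeta=(|D|/d)\ln2+\ln W(B)$ and $\nu=\varepsilon^2/10$. By Jensen's inequality,
$$E\{\ln W(B)-\nu\|\beta_D\|^2\}\le\ln\sum_{B_0}e^{-\nu\|\beta_{S\setminus B_0}\|^2}.$$
The sum factorizes over groups, so
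$$E\zeta\le\frac{E|D|}d+\nu E\|\beta_D\|^2+\sum_{J\subset S}e^{-\nu\|\beta_J\|^2}.\tag{20}$$

Keeping only the term $T_0=T$ in $W(B)$ gives
$$\Psi(\hat I)-\Psi(B)+\frac\varepsilon4\|x_T\|^2\le\zeta.$$
Since $\Psi(\hat I)\ge\max\{\Psi(B),\Psi(S)\}$, it follows that
$$\frac\varepsilon4\|x_T\|^2+\{\Psi(S)-\Psi(B)\}_+\le\zeta .$$
In particular, $\zeta\ge0$.

Now $m(S)=1$, $\ln m(B)\le\Gamma+(h_*-\varepsilon)|D|$ and $h_*+\frac12\ln2=\frac12$. Thus
$$\Psi(S)-\Psi(B)\ge\frac{1-\varepsilon}4\big\{\|x_D\|^2-(2-2\varepsilon)|D|\big\}-\Gamma .$$
Combining the last two displays,
$$\|x_T\|^2\le(2-2\varepsilon)|D|-\|x_D\|^2+\frac{4\Gamma}{1-\varepsilon}+\frac{4\zeta}\varepsilon.$$
The right side is nonnegative, so we may multiply it by $1+\varepsilon$:
$$\|x_T\|^2\le(1+\varepsilon)\big\{(2-2\varepsilon)|D|-\|x_D\|^2\big\}+5\Gamma+5\zeta/\varepsilon.\tag{21}$$

*Step 2: reduction to one group.* For $J\subset S$, let $U_J$ be the squared error of the shrinkage estimator in (8), whether or not $J$ is selected. Define
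$$Y_J=\Big(1+\frac\varepsilon2\Big)\|\beta_J\|^2+(1+\varepsilon)\big\{(2-2\varepsilon)|J|-\|x_J\|^2\big\}+\frac{5|J|}{\varepsilon d}.$$
The loss is at most $\sum_{J\subset B}U_J+\|\beta_D\|^2+\|x_T\|^2$. By (20) and (21),
$$E\|\tilde\beta-\beta\|^2\le5\Gamma+\sum_{J\subset S}\Big\{E\max(U_J,Y_J)+\frac5\varepsilon e^{-\nu\|\beta_J\|^2}\Big\}.$$
It suffices to show that each term in braces is less than $q=|J|$.

*Step 3: one group.* Put $\omega=1+\|\beta_J\|^2/q$. Stein's identity and Jensen's inequality give
$$EU_J\le q-\frac{(q-2)^2}{2q+\|\beta_J\|^2}\le q-\frac q{18\omega}.$$
Since $d\ge10/\varepsilon^2$, direct calculation gives
$$EY_J\le q(1-\varepsilon\omega/2).$$
The shrinkage map is 2-Lipschitz, so the Gaussian Poincaré inequality yields $\mathrm{Var}\,U_J\le16EU_J\le16q$. The moments of the noncentral $\chi^2$ distribution give $E(Y_J-EY_J)^4\le Cq^2\omega^2$.

If $\omega\le4/\varepsilon$, bound the expected maximum by the larger mean plus the two standard deviations. The term in braces is then at most
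$$q-\frac{\varepsilon q}{72}+C\sqrt{q/\varepsilon}+\frac5\varepsilon .$$

If $\omega>4/\varepsilon$, then $EY_J\le-u$ with $u=\varepsilon q\omega/4$. Hence
$$E(Y_J)_+\le \frac{E(Y_J-EY_J)^4}{u^3}\le \frac{C}{\varepsilon^3q\omega}.$$
The exponential term satisfies the same bound. Since $\max(U_J,Y_J)\le U_J+(Y_J)_+$, the term in braces is at most
$$q-\frac q{18\omega}+\frac C{\varepsilon^3q\omega}.$$

Both expressions are less than $q$ once $q$ exceeds a large multiple of $\varepsilon^{-4}$. Thus the risk is less than $p_0+5\Gamma$ at every admissible $\beta$. This proves the upper bound and part 1. $\Box$

### 5.7 Proof of Theorem 4: lower bound

We need to show that the posterior distribution misses most of the true model. The next lemma adapts the planting argument of Mossel *et al.* (2022). Passing to an extremal set $I$ is a standard device in the work on sunflowers (Alweiss *et al.*, 2021), and related densities govern the recovery of planted subgraphs (Lee *et al.*, 2025).

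**Lemma 3.** *Let the components $x_j$ be independent under $P_0$, and let $E_0e^{\ell_j(x_j)}=1$. Let $A$ be a random set of at most $s$ indices such that*
$$P(B\subset A)\le\exp\Big(-\sum_{j\in B}\lambda_j\Big)\quad\text{for all }B.$$
*Given $A$, let $x$ have $P_0$-density $L_A=\exp\sum_{j\in A}\ell_j(x_j)$. Let $A'$ be a conditionally independent draw from the posterior of $A$ given $x$. Then*
$$E\sum_{j\in A\cap A'}\{\lambda_j-\ell_j(x_j)\}\le s\ln2 .$$

*Proof.* Let $\pi$ be the law of $A$, let $\bar L=\sum\pi(A)L_A$, and denote the sum in the conclusion by $Z$. The triple $(A,A',x)$ has density $\pi(A)\pi(A')L_AL_{A'}/\bar L$. Therefore
$$E(\bar Le^Z)=\sum_{A,A'}\pi(A)\pi(A')\exp\Big(\sum_{j\in A\cap A'}\lambda_j\Big)E_0L_{A\cup A'}\le2^s .$$
Indeed, $E_0L_{A\cup A'}=1$, and for fixed $A$ each possible value of $A\cap A'$ contributes at most one to the sum over $A'$. Finally, $E\ln\bar L\ge0$ because it is a Kullback–Leibler divergence, and Jensen's inequality gives the result. $\Box$

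Put $h=h_*+\varepsilon$. We may assume that $\Gamma(h)>0$, that is, $\Lambda>h$. Let $I$ attain the maximum in $\Gamma(h)$. It equals the intersection of its completions, so it is a union of groups, and $t=p_0-|I|\ge d$. Let $A=M\setminus I$, where $M$ is uniform among these completions. By the maximality of $I$, for every $B$ disjoint from $I$,
$$P(B\subset A)=m(I\cup B)/m(I)\le e^{-h|B|}.$$

Let the coefficients on $A$ be independent $N(0,\gamma)$ with $\gamma=1+2\varepsilon$, and let the others be zero. For $J\subset A$ we have $\|x_J\|^2=(1+\gamma)\chi_J$, where $\chi_J\sim\chi^2_{|J|}$. The log-likelihood ratio of this group against pure noise is
$$\ell_J=|J|\rho(\gamma)+\frac\gamma2(\chi_J-|J|),\qquad\rho(\gamma)=\frac{\gamma-\ln(1+\gamma)}2 .$$
Since $\rho(1)=h_*$ and $\rho'\le1/3$ on $[1,2]$, we have $h-\rho(\gamma)\ge\varepsilon/3$. Also
$$E\sum_{J\subset A}\big|\chi_J-|J|\big|\le t\sqrt{2/d}.$$

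Apply Lemma 3 to the groups, with $\lambda_J=h|J|$ and $s=t/d$. Counting $|A\cap A'|$ in predictors, we obtain
$$\frac\varepsilon3E|A\cap A'|\le\frac td\ln2+\frac\gamma2t\sqrt{2/d}\le\frac{2t}{\sqrt d}.$$

The posterior mean of $\beta_J$ is $\alpha_J\frac\gamma{1+\gamma}x_J$, where $\alpha_J=P(J\subset A\mid x)$. Hence the Bayes risk satisfies
$$\begin{aligned}r&\ge\gamma t-E\sum_J\alpha_J^2\|x_J\|^2=\gamma t-E\|x_{A\cap A'}\|^2\\&\ge\gamma t-(1+\gamma)\big(E|A\cap A'|+t\sqrt{2/d}\big)\\&\ge t\Big(1+2\varepsilon-\frac{14}{\varepsilon\sqrt d}\Big).\end{aligned}$$
For $d\ge196\varepsilon^{-4}$, (18) gives $\Pi\ge\varepsilon t\ge\varepsilon d$, which is part 2. Combining this with (19) for $\tau=1$,
$$\Gamma(h)\le\ln m(I)\le8\Pi+11t\le12\Pi/\varepsilon .\qquad\Box$$

### 5.8 Proof of Proposition 1

We use the minimax theorem in the following form. Over any set of means containing zero, the minimax risk is attained and equals the supremum $r^*$ of the Bayes risks of finitely supported priors.

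To see this, consider for each mean $\mu$ and each $\eta>0$ the estimators in $L^2(P_0)$ with risk at most $r^*+\eta$ at $\mu$. These sets are convex, and they are closed by Fatou's lemma. Those with $\mu=0$ are bounded, and hence weakly compact. Finite intersections are nonempty by the minimax theorem for finite parameter sets, so the whole intersection is nonempty.

*Part 1.* Let $U=V_M\cap V_{M'}$. The spaces $U_1=V_M\cap U^\perp$ and $U_2=V_{M'}\cap U^\perp$ are distinct and have the same dimension $t\le2$.

Suppose that $R\le p_0$. By (18) and the minimax theorem, some estimator has risk at most $t$ on $U_1\cup U_2$. For means in $U_1$, the estimator $P_{U_1}y$ has constant risk $t$ and is admissible, since $t\le2$ (Stein, 1956). By strict convexity of the loss, our estimator equals $P_{U_1}y$ almost everywhere. For the same reason it equals $P_{U_2}y$, a contradiction.

*Part 2.* Take two admissible models $M\neq M'$. Choose orthonormal columns for $M$ and for one element of $M'\setminus M$. Let the other columns of $M'\setminus M$ be copies of distinct columns of $M\setminus M'$. By part 1, some finitely supported prior on admissible $\beta$ has Bayes risk greater than $p_0$ for this design. That Bayes risk is continuous in $X$, and designs of rank $p$ are dense.

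*Part 3.* Fix a multiple $D\ge3/h$ of five, and let $q\to\infty$. Index the $p=Dq$ predictors by $\{1,\dots,D\}\times\{1,\dots,q\}$, so that a word of length $D$ over $q$ letters is a set of $D$ predictors. Choose $m_0\geq2$ such that $m^{1/D}\ge D+(\ln m)/h$ for $m>m_0$.

Draw $q^{3D/5}$ independent uniform words. The probability that $m\le m_0$ given words cover at most $j$ predictors is $O(q^{j-Dm})$. Hence, for $2\le m\le m_0$, the expected number of $m$-tuples covering fewer than $D+\frac25D(m-1)$ predictors is $O(q^{3D/5-1})$. Delete one word from each such tuple.

For some outcome this leaves a family $\mathcal A$ of at least $q^{3D/5}/2$ distinct words, any $m$ of which cover at least $D+(\ln m)/h$ predictors. For $m>m_0$ this last property holds because $j$ predictors contain at most $j^D$ words. Let the admissible models be the complements of the words in $\mathcal A$. Then $p_0=p-D$ and $\Lambda\le h$.

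Let $B$ maximize $q^{0.55|B|}\,\#\{W\in\mathcal A:W\supset B\}$. Comparison with the empty set shows that $|B|<D$ for large $q$. Draw $W$ uniformly among the words containing $B$, and put $A=W\setminus B$. By maximality, $P(B'\subset A)\le q^{-0.55|B'|}$ for all $B'$.

Let $\beta_i=0$ on $W$. Let the other coefficients be independent $N(0,\gamma)$ with $1+\gamma=q^{1.05}$. Apply Lemma 3 to the coordinates outside $B$, with reference law $N(0,1+\gamma)$ and law $N(0,1)$ on $A$. Here $\lambda_i=0.55\ln q$ and $\ell_i\le0.525\ln q$, so $E|A\cap A'|\to0$. Since $\|x_A\|^2\sim\chi^2_{D-|B|}$, the posterior probabilities $\alpha_i=P(i\in A\mid x)$ satisfy
$$E\sum_{i\notin B}\alpha_i^2x_i^2=E\|x_{A\cap A'}\|^2\to0 .$$

For $i\notin B$, the posterior mean $\bar\beta_i$ obeys $|x_i-\bar\beta_i|\le\{\alpha_i+(1+\gamma)^{-1}\}|x_i|$. As $p/(1+\gamma)\to0$, it follows that $\sum_{i\notin B}E(x_i-\bar\beta_i)^2\to0$. By orthogonality,
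$$E(\bar\beta_i-\beta_i)^2=1-E(x_i-\bar\beta_i)^2.$$
The Bayes risk is therefore $p-|B|-o(1)\ge p_0+1-o(1)$, which exceeds $p_0$ for large $q$. $\Box$
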